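# The Worst-Case Price of a Unit Prefactor for Reflected Switching Diffusions with Uniformly Contracting Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching diffusion can mix quickly and yet admit only slow transport contraction with prefactor one. We determine the worst-case exponent of this gap on compact convex domains in $\mathbb R^n$. The modes share a constant diffusivity and all contract at rate at least $c>0$, and the switching rates are $L$-Lipschitz and lie in fixed positive intervals. The best unit-prefactor rate over all bounded lower semicontinuous costs, multiplied by the mixing time, has worst-case order $L^{-\min\{n,\kappa/c\}+o(1)}$ as $L\to\infty$. Here $\kappa$ is a nonlinear Perron eigenvalue of the rate bounds. For two modes with the same rate interval, it is half the width of that interval. The lower bound comes from a mode-weighted certificate without a Lipschitz penalty, which also covers expansive modes under a stability condition and finite mixing time. The upper bound comes from explicit systems with affine drifts, oscillating rates, and diffusivity at most $L^{-2}$, which mix in total variation in bounded time.

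## I. Introduction

When switching rates depend on position, two trajectories in the same mode can be sent to different modes while they are still approaching each other. The Lipschitz constant $L$ of the rates determines how close they must come before this becomes unlikely. For uniformly contracting flows, Benaïm, Le Borgne, Malrieu, and Zitt [2, Thm. 1.15] proved Wasserstein convergence at an explicit rate, which is exponentially small in $L$ and uses no upper bound on the switching rates. Cloez and Hairer [3] treated more general dynamics with less explicit constants. Under bracket conditions, the random jump times also regularize the law [4], [5].

Zhu and Zhang [1] studied the stronger estimate
$$
\mathcal W_d(\mu P_t,\tilde\mu P_t)\le e^{-\eta t}\,\mathcal W_d(\mu,\tilde\mu),\qquad t\ge0, \tag{1}
$$
for a mode-weighted cost $d$ that is affine in the spatial distance. Their certificate contains a penalty proportional to $L$, and it can become infeasible even when every mode contracts. The usual remedy is a better cost [6], [7]. However, (1) is tied to co-adapted couplings [3], [7], and such couplings can be inefficient for Markov chains and for reflected or hypoelliptic diffusions [8]–[11]. We know of no earlier result that identifies the best dependence of $\eta$ on $L$.

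We ask what can be achieved with any cost, given the drift and rate envelopes used in [1]. Let $\eta_\star$ be the best rate in (1) over all bounded lower semicontinuous costs, and let $\tau$ be the mixing time. Suppose that the domain is compact and convex, all modes contract at rate at least $c>0$, and the rates lie in fixed positive intervals, not all of zero width. We prove
$$
\inf\ \tau\,\eta_\star=L^{-\alpha+o(1)},\qquad \alpha=\min\{n,\kappa/c\},
$$
where the infimum runs over all admissible drifts, rates, and diffusivities. This holds in every dimension and for every number of modes. The eigenvalue $\kappa$ is defined in Section III.

Both bounds rest on one identity. The jump term for two copies in equal modes is a constant plus a positive semidefinite kernel. For independent, identically distributed initial states, the kernel has nonnegative mean, as in the averaging behind Plotkin's bound for codes [12]. This gives the certificate. Suitable oscillating rates make the same kernel average to almost zero along every pair of sufficiently separated trajectories. This gives the obstruction. The dimension enters because two copies can also come within distance $1/L$ by chance.

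## II. Reflected Switching Diffusions and Contraction Rates

### A. Hybrid state process

Let $\Omega\subset\mathbb R^n$ be a compact convex domain with $C^2$ boundary and outward normal $\boldsymbol n$. Put $\mathcal M=\{1,\dots,M\}$ with $M\ge2$, and $\mathbb X=\Omega\times\mathcal M$. The process $Z_t=(X_t,\sigma_t)$ satisfies
$$
dX_t=f_{\sigma_t}(X_t)\,dt+\sqrt{2\nu}\,dW_t-\boldsymbol n(X_t)\,dK_t,
$$
where $K_t$ is the boundary regulator. The mode jumps from $i$ to $k$ at rate $\lambda_{ik}(X_t)$. Sums over $k$ always exclude $k=i$.

Fix envelope data $c_i\in\mathbb R$ and $0<\underline\lambda_{ik}\le\overline\lambda_{ik}$. Put $\delta_{ik}=\overline\lambda_{ik}-\underline\lambda_{ik}$ and $\Lambda=\max_i\sum_k\overline\lambda_{ik}$. We assume throughout that some $\delta_{ik}$ is positive.

**Assumption 1 (Coefficient envelopes).** The diffusivity $\nu\ge0$ is constant, the drifts are Lipschitz, and for $x,y\in\Omega$,
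$$
\langle x-y,f_i(x)-f_i(y)\rangle\le-c_i\|x-y\|^2,
$$
$$
\underline\lambda_{ik}\le\lambda_{ik}(x)\le\overline\lambda_{ik},\qquad |\lambda_{ik}(x)-\lambda_{ik}(y)|\le L\|x-y\|.
$$

For $L\ge2$, let $\mathcal C_L$ be the class of these systems. Constants $C$ may depend on $\Omega$, the envelope data, and fixed auxiliary parameters. They never depend on $L$ or on the member of $\mathcal C_L$.

Construct the process from $W$ and independent Poisson measures $N_{ik}$ of unit intensity on $[0,\infty)\times[0,\overline\lambda_{ik}]$. At an atom $(t,u)$ of $N_{ik}$, a process in mode $i$ jumps to $k$ if $u\le\lambda_{ik}(X_t)$. Between atoms, the reflected equation is solved pathwise [13]. Driving several copies by the same $W$ and $N_{ik}$ gives the *common-noise coupling*. For two copies, this is the coupling used in [1] and [2].

For two such copies, put $R_t=\|X_t-\tilde X_t\|$ and $\zeta=\inf\{t\ge0:\sigma_t\ne\tilde\sigma_t\}$. Normal reflection on a convex set does not increase the separation [1, Lemma 3], so
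$$
R_t\le R_0e^{-I_t}\quad(t<\zeta),\qquad I_t=\int_0^tc_{\sigma_s}\,ds. \tag{2}
$$
Before $\zeta$, the modes separate at rate at most $MLR_t$. In particular, the semigroup $(P_t)$ is Feller.

### B. Transport costs and mixing time

A *cost* is a bounded lower semicontinuous function $d:\mathbb X^2\to[0,\infty)$ that vanishes exactly on the diagonal. Write $\mathcal W_d(\mu,\tilde\mu)$ for the infimum of the expected cost over couplings of $\mu$ and $\tilde\mu$. Examples include the costs of [1], the indicator $\mathbf 1_{\{z\ne\tilde z\}}$, which gives total variation, and
$$
d_0((x,i),(y,j))=\|x-y\|+\mathbf 1_{\{i\ne j\}}.
$$

Let $\eta_\star$ be the supremum of all $\eta$ for which some cost satisfies (1) for all initial laws. The cost may depend on the system. With $D=1+\operatorname{diam}\Omega$, the *mixing time* is the least $\tau\in[1,\infty]$ such that
$$
\mathcal W_{d_0}(P_t(z,\cdot),P_t(\tilde z,\cdot))\le De^{1-t/\tau},\qquad z,\tilde z\in\mathbb X,\ t\ge0. \tag{3}
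$$

A coupling is *co-adapted* if each component is Markov with semigroup $(P_t)$ in the joint right-continuous filtration. Martingales of either component then remain martingales in that filtration. In particular, each component keeps its jump intensities and, when $\nu>0$, its driving Brownian motion.

The next lemma is a version of a known principle; see [7, Thm. 2.2] for processes on graphs.

**Lemma 1 (Coupling reduction).** *If a cost $d$ satisfies (1), then every initial joint law admits a co-adapted coupling with $\mathbb E\,d(Z_t,\tilde Z_t)\le e^{-\eta t}\sup d$ for all integers $t\ge0$.*

*Proof.* By the Feller property and measurable selection [14, Prop. 7.33], optimal plans between $P_{2^{-m}}(z,\cdot)$ and $P_{2^{-m}}(\tilde z,\cdot)$ can be chosen measurably in $(z,\tilde z)$. Iterate this kernel, and fill each time step with conditionally independent bridges of the two components. Each component has the correct path law, and the cost bound holds. For $s\in2^{-m}\mathbb N$ and $t\ge0$,
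$$
\mathbb E[U(Z)V(\tilde Z)\varphi(Z_{s+t})]=\mathbb E[U(Z)V(\tilde Z)P_t\varphi(Z_s)] \tag{4}
$$
whenever $\varphi$ is continuous and $U,V$ are bounded Borel functions of the paths on $[0,s]$. The same holds with the components exchanged.

The marginal path laws do not depend on $m$, so a subsequence of the joint laws converges weakly. Along it, expectations of products of bounded Borel functions of the two paths converge, because each factor can be approximated by continuous functions in $L^1$ of its fixed marginal. Hence (4) holds in the limit for dyadic $s$. Right continuity and the Feller property extend it to all $s$ and to the right-continuous filtration. Lower semicontinuity preserves the cost bound. ∎

## III. The Harmonic-Mean Margin

For mode weights $\boldsymbol v\in\mathbb R^M_{>0}$, define
$$
G_i(x,y)=\sum_k\big[v_k\min\{\lambda_{ik}(x),\lambda_{ik}(y)\}-v_i\max\{\lambda_{ik}(x),\lambda_{ik}(y)\}\big].
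$$
This is the drift of $\mathbf 1_{\{t<\zeta\}}v_{\sigma_t}$ under common noise. Define also the margin
$$
H_i(\boldsymbol v)=\sum_k\Big[\underline\lambda_{ik}(v_k-v_i)-\delta_{ik}\frac{v_i^2}{v_i+v_k}\Big].
$$
Write $\lambda_{ik}=\underline\lambda_{ik}+\delta_{ik}g_{ik}$ with $0\le g_{ik}\le1$, and set $p_{ik}=v_i/(v_i+v_k)$. For $a,a'\in[0,1]$, let
$$
\Gamma_p(a,a')=\int_0^1(\mathbf 1_{\{u\le a\}}-p)(\mathbf 1_{\{u\le a'\}}-p)\,du=\min\{a,a'\}-pa-pa'+p^2 .
$$

**Lemma 2 (Decomposition and eigenvalue).** *For every $\boldsymbol v>0$,*
$$
G_i(x,y)=H_i(\boldsymbol v)+\sum_k\delta_{ik}(v_i+v_k)\,\Gamma_{p_{ik}}\big(g_{ik}(x),g_{ik}(y)\big). \tag{5}
$$
*There is a unique $\kappa$ for which $H(\boldsymbol v)=-\kappa\boldsymbol v$ has a positive solution. For such a solution,*
$$
0<\kappa\le\sum_k(\underline\lambda_{ik}+\delta_{ik}p_{ik}),\qquad i\in\mathcal M. \tag{6}
$$

*Proof.* Since $\max\{a,a'\}=a+a'-\min\{a,a'\}$,
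$$
v_k\min\{a,a'\}-v_i\max\{a,a'\}=(v_i+v_k)\big[\Gamma_{p_{ik}}(a,a')-p_{ik}^2\big].
$$
This gives (5). Next,
$$
H_i(\boldsymbol v)+(\Lambda+1)v_i=\Big(\Lambda+1-\sum_k\overline\lambda_{ik}\Big)v_i+\sum_k\Big[\underline\lambda_{ik}v_k+\delta_{ik}\frac{v_iv_k}{v_i+v_k}\Big].
$$
This map is homogeneous and order preserving, and it extends continuously to the closed orthant. It sends nonzero nonnegative vectors to positive vectors. Brouwer's theorem on the simplex gives a positive eigenvector.

Given two positive eigenvectors, scale them so that one lies below the other with equality in some coordinate. That coordinate orders the eigenvalues, and exchanging the vectors proves uniqueness.

Averaging the eigenvalue equation against the invariant law of the chain with rates $\underline\lambda_{ik}$ cancels the linear terms and gives $\kappa>0$. Dividing the $i$th equation by $v_i$ gives the upper bound. ∎

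## IV. A Certificate for Arbitrary Rate Sensitivity

### A. Local and collision estimates

**Assumption 2 (Equal-mode stability).** There is $\boldsymbol w>0$ such that
$$
-c_iw_i+\sum_k\max\{\underline\lambda_{ik}(w_k-w_i),\ \overline\lambda_{ik}(w_k-w_i)\}<0,\qquad i\in\mathcal M.
$$

This is the equal-mode condition of [1] with its Lipschitz penalty deleted. It allows negative $c_i$, and it holds with equal weights if all $c_i$ are positive.

**Lemma 3 (Local estimate).** *Under Assumptions 1 and 2, there are $\gamma>0$ and $C_1\ge1$, depending only on the envelope data, such that common-noise copies started in equal modes at distance $r$ satisfy*
$$
\mathbb E\sup_{t<\zeta}e^{\gamma t}R_t\le C_1r,\qquad \mathbb E[e^{\gamma\zeta};\zeta<\infty]\le C_1Lr.
$$

*Proof.* For small $\gamma$, the process $w_{\sigma_t}e^{2\gamma t-I_t}$ is a supermartingale. Thus $\mathbb Ee^{-I_t}\le Ce^{-2\gamma t}$. The first bound follows from (2) and $\sup_te^{\gamma t-I_t}\le C\sum_{m\ge0}e^{\gamma m-I_m}$. The second expectation is at most $MLr\int_0^\infty e^{\gamma t}\,\mathbb Ee^{-I_t}\,dt$. ∎

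Call $\theta>0$ *admissible* if $\theta=n$, or if some $\boldsymbol v>0$ satisfies
$$
\theta c_iv_i+H_i(\boldsymbol v)>0,\qquad i\in\mathcal M. \tag{7}
$$

**Lemma 4 (Collision estimate).** *Suppose that Assumption 1 holds, $\theta$ is admissible, and $0<\rho\le1/2$. Start two common-noise copies from independent states with the same law. With probability at least $\rho^\theta/C$, they satisfy $d_0(Z_t,\tilde Z_t)\le\rho$ at some time $t\le C\log(1/\rho)$.*

*Proof.* If $\theta=n$, partition $\mathbb X$ into at most $C\rho^{-n}$ sets of diameter at most $\rho$. By Cauchy–Schwarz, the initial states lie in the same set with probability at least $\rho^n/C$.

Otherwise, choose $\gamma'>0$ with $(\theta c_i-\gamma')v_i+H_i(\boldsymbol v)\ge0$ for all $i$. Put
$$
Y_t=\mathbf 1_{\{t<\zeta\}}v_{\sigma_t}e^{\theta I_t-\gamma't},\qquad T=\inf\{t:I_t\ge\log(D/\rho)\}.
$$
By Dynkin's formula and (5), $\mathbb EY_{t\wedge T}-\mathbb EY_0$ is bounded below by sums and integrals, with nonnegative coefficients, of the quantities
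$$
\mathbb E\big[\mathbf 1_{\{s<\zeta\wedge T,\ \sigma_s=i\}}\,e^{\theta I_s}\,\xi(X_s)\xi(\tilde X_s)\big],\qquad \xi(x)=\mathbf 1_{\{u\le g_{ik}(x)\}}-p_{ik}. \tag{8}
$$

Condition on $W$ and the Poisson measures. The two copies are then independent and identically distributed, and only finitely many mode paths $\varpi$ on $[0,s]$ are possible. The event $\{s<\zeta\}$ says that both copies follow the same path. That path determines $\sigma_s$, $I_s$, and whether $s<T$. The conditional expectation in (8) is therefore a nonnegative combination of the squares
$$
\Big(\mathbb E\big[\mathbf 1_{\{\sigma|_{[0,s]}=\varpi\}}\,\xi(X_s)\,\big|\,W,(N_{ik})\big]\Big)^2 .
$$
Hence $\mathbb EY_{t\wedge T}\ge\mathbb EY_0\ge\min_iv_i/M$. On the other hand,
$$
Y_{t\wedge T}\le(\max_iv_i)\,(D/\rho)^\theta\big(\mathbf 1_{\{T\le t,\ T<\zeta\}}+e^{-\gamma't}\big).
$$
Taking $t=C\log(1/\rho)$ gives $\mathbb P(T\le t,\,T<\zeta)\ge\rho^\theta/C$. On this event, (2) gives $d_0(Z_T,\tilde Z_T)\le\rho$. ∎

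### B. Main result

**Theorem 1 (Unit-prefactor contraction).** *Suppose that Assumption 2 holds and $\theta$ is admissible. For every system in $\mathcal C_L$ with $\tau<\infty$, there is a metric $d$, Lipschitz equivalent to $d_0$, that satisfies (1) with*
$$
\eta\ge\frac{L^{-\theta}}{C\,\tau\log L}.
$$

*Proof.* We build a coupling in cycles and then turn it into a metric. A conversion of this kind for discrete chains appears in [15].

*Step 1: the cycles.* Let $\rho=1/(2C_1L)$, and let $T_1$ be the time bound of Lemma 4 for $\rho/2$. A cycle has up to three phases.

1. Run the copies independently for a time $T_0$, chosen below.
2. Use common noise until $d_0\le\rho$, but for at most time $T_1$.
3. If phase 2 succeeded, keep the common noise until the modes differ.

A new cycle begins when phase 2 fails or phase 3 ends.

*Step 2: success of phase 2.* At the end of phase 1, the states $Z,\tilde Z$ are independent given the start of the cycle. By (3), there is a third state $Z'$ with the law of $Z$ such that $(\tilde Z,Z')$ is independent of $Z$ and $\mathbb E\,d_0(\tilde Z,Z')\le De^{1-T_0/\tau}$.

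Run all three states with common noise. Lemma 4 applies to $(Z,Z')$. Lemma 3 and Markov's inequality give
$$
\mathbb P\Big(\sup_td_0(\tilde Z_t,Z'_t)>\rho/2\Big)\le CL\,\mathbb E\,d_0(\tilde Z,Z'),
$$
where unequal initial modes are covered by $d_0\ge1$. With $T_0=C\tau\log L$, phase 2 therefore succeeds with probability at least $q=L^{-\theta}/C$.

*Step 3: an exponential moment.* Put $T=T_0+T_1$ and $\eta=\min\{\gamma,q/(4T)\}$. This $\eta$ has the claimed size. Let $\ell\in(0,\infty]$ be the length of a cycle. Since $C_1L\rho=1/2$, Lemma 3 yields
$$
\mathbb E[e^{\eta\ell};\ell<\infty]\le e^{\eta T}(1-q/2)\le e^{-q/4},
$$
$$
\mathbb E\sup_{t<\ell}e^{\eta t}d_0(Z_t,\tilde Z_t)\le e^{\eta T}(D+C_1\rho).
$$
Summing over cycles bounds $\mathbb E\sup_{t\ge0}e^{\eta t}d_0(Z_t,\tilde Z_t)$ by a finite number $B$, uniformly in the initial pair.

*Step 4: the metric.* The pair, its phase, and the time spent in that phase form a Markov process $\Xi_t$. We allow phase 3 to start from any pair with equal modes. Define
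$$
\Phi(\xi)=\mathbb E_\xi\sup_{t\ge0}e^{\eta t}d_0(Z_t,\tilde Z_t).
$$
The Markov property gives $\mathbb E_\xi\Phi(\Xi_t)\le e^{-\eta t}\Phi(\xi)$.

Let $\mathcal G$ consist of the functions $\varphi$ with $|\varphi(z)-\varphi(\tilde z)|\le\Phi(\xi)$ for all $z,\tilde z$ and every state $\xi$ whose pair is $(z,\tilde z)$. Set
$$
d(z,\tilde z)=\sup_{\varphi\in\mathcal G}|\varphi(z)-\varphi(\tilde z)|.
$$
Since $\Phi\ge d_0$, we have $d\ge d_0$. Starting a new cycle gives $d\le B$. For equal modes, starting in phase 3 gives $d\le C_1(1+LB)d_0$. Thus $d$ is a metric equivalent to $d_0$. Since $d\le\Phi$, its $1$-Lipschitz functions are exactly the members of $\mathcal G$.

For $\varphi\in\mathcal G$,
$$
|P_t\varphi(z)-P_t\varphi(\tilde z)|\le\mathbb E_\xi\Phi(\Xi_t)\le e^{-\eta t}\Phi(\xi).
$$
Hence $e^{\eta t}P_t\varphi\in\mathcal G$, and Kantorovich–Rubinstein duality [16] proves (1). ∎

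### C. A bound on the mixing time

When all modes contract, the envelope data also bound $\tau$. The proof follows the generalized-coupling method; see [17].

**Proposition 1 (Polynomial mixing).** *Suppose that $c_i\ge c>0$ for all $i$, and put $h=\max_i\sum_k\delta_{ik}^2/(2\underline\lambda_{ik})$. Every system in $\mathcal C_L$ has $\tau\le CL^{h/c}\log L$.*

*Proof.* Let $\rho=1/(4C_1L)$, $d_L=\min\{1,d_0/\rho\}$, and $T=C\log L$ with $C$ large. If $d_0(z,\tilde z)<\rho$, Lemma 3 gives $\mathbb E\,d_L(Z_T,\tilde Z_T)\le d_L(z,\tilde z)/2$ under common noise.

Otherwise $d_L(z,\tilde z)=1$. After one time unit of independent motion, the modes agree with probability at least $1/C$. On that event, restart the clock and give the copies the same Brownian path. Given this path, each position is a function of its mode path. Along a common mode path, the two positions differ by at most $De^{-ct}$.

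Since $a\log(a/a')-a+a'\le(a-a')^2/(2\min\{a,a'\})$, the relative entropy between the two conditional laws of the mode path is at most
$$
\int_0^\infty\max_i\sum_k\frac{\min\{\delta_{ik},LDe^{-ct}\}^2}{2\underline\lambda_{ik}}\,dt\le\frac hc\log L+C .
$$
Two laws with relative entropy $E$ can be coupled to agree with probability at least $e^{-E}/2$ [18, Lemma 2.6]. When the mode paths agree, $d_L\le1/2$ at time $T$.

Thus $P_T$ contracts $\mathcal W_{d_L}$ by a factor $1-L^{-h/c}/C$. Iterating and using $d_0\le Dd_L\le D$ proves the claim. ∎

## V. Sharpness of the Exponent

In this section $c_i=c>0$ for all $i$, and $\boldsymbol v$ is an eigenvector from Lemma 2. We translate and rescale space and time so that $c=1$ and $\Omega$ contains the ball of radius $2$ about the origin. This preserves $\kappa/c$ and changes $L$, $\nu$, and $\eta_\star$ by constant factors.

### A. Affine drifts

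Choose a real skew-symmetric matrix $J$ with distinct eigenvalues; for $n=1$, take $J=0$. There is a unit vector $b$ such that $b,Jb,\dots,J^{n-1}b$ span $\mathbb R^n$. Set
$$
A=J-I,\qquad f_i(x)=Ax+2^{-i}b=A(x-x_i^\star). \tag{9}
$$
These drifts satisfy Assumption 1 with $c_i=1$ and leave the unit ball invariant. Moreover, $\|e^{tA}u\|=e^{-t}\|u\|$. By the choice of $b$, each of the functions $s\mapsto\langle u,e^{sA}b\rangle$ and $s\mapsto\langle b,e^{sA}u\rangle$ determines $u$.

**Lemma 5 (Oscillatory integrals).** *Let $E$ be a finite-dimensional normed space of real-valued analytic functions on $\mathbb R$ that vanish at $+\infty$. There are $C,\beta>0$ such that*
$$
\Big|\int_0^te^{\mathrm i\phi(s)}ds\Big|\le C(1+\|\phi\|)^{-\beta},\qquad\phi\in E,\ 0\le t\le1.
$$

*Proof.* Van der Corput's lemma [19, Ch. VIII, Prop. 2] bounds the integral by $C_ja^{-1/j}$ on any interval where $|\phi^{(j)}|\ge a$, provided $j\ge2$.

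A function $\phi_0$ in the unit sphere of $E$ is not affine. Hence $[0,1]$ splits into finitely many intervals, on each of which some derivative of $\phi_0$ of order at least two stays away from zero. The same splitting works in a neighborhood of $\phi_0$. Compactness of the sphere and scaling finish the proof. ∎

**Lemma 6 (Spreading by jump times).** *There is $N_0$ with the following property. Fix $N\ge N_0$ and nonzero reals $a_1,\dots,a_N$. For every $S>0$, the image of Lebesgue measure on $[0,S]^N$ under*
$$
F(s)=\sum_{j=1}^Na_je^{s_jA}A^{-1}b
$$
*has a density bounded by $C(1+S)^Ne^{nS}$. For $0<\theta<n$,*
$$
\sup_{u\in\mathbb R^n}\int_{[0,S]^N}\|u+F(s)\|^{-\theta}ds\le C(1+S)^Ne^{\theta S}. \tag{10}
$$

*Proof.* The Fourier transform at $\xi$ is a product of $N$ integrals over $[0,S]$. On the unit interval starting at an integer $m\le S$, the $j$th phase is $s\mapsto a_j\langle(e^{mA}A^{-1})^\top\xi,e^{sA}b\rangle$. Its norm is at least $e^{-S}\|\xi\|/C$. Lemma 5 therefore bounds the Fourier transform by
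$$
C(1+S)^N(1+e^{-S}\|\xi\|)^{-\beta N}.
$$
If $\beta N>n$, Fourier inversion gives the density bound. For (10), use this bound where $\|u+F\|\le e^{-S}$, and use the total mass $S^N$ elsewhere. ∎

The next proposition uses the regularization mechanism of [4], [5]. We need it uniformly in the rates.

**Proposition 2 (Uniform mixing).** *For the drifts (9), there are $\nu_0>0$ and $\tau_0\ge1$, independent of $L$, such that all rates allowed by Assumption 1 and all $\nu\le\nu_0$ give*
$$
\|\mu P_t-\tilde\mu P_t\|_{\rm TV}\le e^{1-t/\tau_0}\|\mu-\tilde\mu\|_{\rm TV},\qquad t\ge0. \tag{11}
$$
*In particular, $\tau\le\tau_0$.*

*Proof.* Call one minus the total variation distance the *overlap* of two laws. First consider the reference process with $\nu=0$ and constant rates $\underline\lambda_{ik}$, started at $(x_1^\star,1)$. On the event of $N_0$ jumps along a fixed mode sequence, its position at time $1$ is a constant plus a sum as in Lemma 6. Its law therefore has a nonzero absolutely continuous part.

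Changing the initial position only translates this law. By continuity of translations in $L^1$, the laws from any two states near $(x_1^\star,1)$ have overlap at least $1/C$. From the unit ball, the process lies in that neighborhood at a fixed later time with probability at least $1/C$. Thus, at some fixed time $T$, any two reference laws started in the unit ball have overlap at least $1/C$.

For small $\nu$, the integral $\sqrt{2\nu}\int_0^te^{(t-s)A}dW_s$ has norm below $1$ on $[0,T]$ with probability at least $1/2$. On this event, the actual process started in the unit ball avoids the boundary. Its position is this integral plus the noiseless position determined by its mode path. Given $W$, the law of the mode path dominates $e^{-\Lambda T}$ times the reference law. The actual laws therefore also have overlap at least $1/C$.

Finally, reflection contributes nonpositively to $\|X_t\|^2$, so Itô's formula gives
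$$
\mathbb E\|X_t\|^2\le e^{-t}\|X_0\|^2+\tfrac14+2n\nu .
$$
For small $\nu$, every initial state therefore leads to the unit ball at a fixed time with probability at least $1/2$. Hence $P_{T'}$ contracts total variation by a factor $1-1/C$ for some fixed $T'$. Iteration gives (11). ∎

### B. Oscillating rates

Fix $\varepsilon\in(0,1/4)$ and $\varepsilon_1\in(0,1]$. Choose functions $\psi_{ik}(s)$ that are polynomials in $\cos s$, are nondecreasing in $\cos s$, take values in $[0,1]$, have mean $p_{ik}$ over a period, and satisfy
$$
\sum_k\delta_{ik}\frac{v_i+v_k}{v_i}\operatorname{mean}\big[\psi_{ik}(1-\psi_{ik})\big]\le\frac{\varepsilon_1}2,\qquad i\in\mathcal M. \tag{12}
$$
To obtain them, take Bernstein polynomials of high degree for the indicator of $[\cos\pi p_{ik},1]$ on $[-1,1]$. A small convex combination with $0$ or $1$ then corrects the mean.

Put
$$
\omega=L^{1-2\varepsilon},\qquad\rho=L^{-1+4\varepsilon},\qquad Q(u)=\langle b,u\rangle+\|u\|^{1+\varepsilon},
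$$
and define
$$
\lambda_{ik}(x)=\underline\lambda_{ik}+\delta_{ik}\,\psi_{ik}\big(\omega\,Q(x-x_i^\star)\big). \tag{13}
$$
These rates have Lipschitz constant $O(\omega)=o(L)$. For fixed $i$, they are all nondecreasing functions of the same scalar. Consequently,
$$
\max\Big\{\sum_k\lambda_{ik}(x),\sum_k\lambda_{ik}(y)\Big\}=\sum_k\max\{\lambda_{ik}(x),\lambda_{ik}(y)\}. \tag{14}
$$
This identity prevents a coupling from gaining by pairing jumps to different targets. The nonlinear term in $Q$ excludes resonances between two trajectories.

**Lemma 7 (Averaging).** *Let $x_s,y_s$ be trajectories of $f_i$ in the unit ball. For the rates (13),*
$$
\int_0^t\sum_k\lambda_{ik}(x_s)\,ds\ge\kappa t-C,\qquad t\ge0. \tag{15}
$$
*If $L$ is sufficiently large and $\|x_0-y_0\|\ge\rho$, then*
$$
\int_0^t\frac{G_i(x_s,y_s)}{v_i}\,ds\le-\kappa t+\varepsilon_1,\qquad0\le t\le1. \tag{16}
$$

*Proof.* Put $u=x_0-x_i^\star$ and $u'=y_0-x_i^\star$. For integers $m,m'$, the function $mQ(e^{sA}u)+m'Q(e^{sA}u')$ equals
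$$
\langle b,e^{sA}(mu+m'u')\rangle+\big(m\|u\|^{1+\varepsilon}+m'\|u'\|^{1+\varepsilon}\big)e^{-(1+\varepsilon)s}.
$$
It lies in a fixed space of the kind in Lemma 5. Since all eigenvalues of $A$ have real part $-1$, its norm there is comparable to
$$
\|mu+m'u'\|+\big|\,m\|u\|^{1+\varepsilon}+m'\|u'\|^{1+\varepsilon}\big|. \tag{17}
$$

For (15), expand $\psi_{ik}-p_{ik}$ in its finite Fourier series and take $m'=0$. On the unit interval starting at an integer $j$, every partial integral of $g_{ik}(x_s)-p_{ik}$ is $O((\omega\|u\|e^{-j})^{-\beta})$. These errors have bounded sum over the $j$ with $\omega\|u\|e^{-j}\ge1$. At later times,
$$
g_{ik}(x_s)\ge\psi_{ik}(0)-C\omega\|u\|e^{-s}\ge p_{ik}-C\omega\|u\|e^{-s},
$$
and this error also has bounded integral. Now apply (6).

For (16), assume by symmetry that $\|u\|\ge\|u'\|$, so that $\|u\|\ge\rho/2$. We have
$$
\Gamma_p(a,a')\le(a-p)(a'-p)+a(1-a).
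$$
By (5) and (12), $G_i/v_i$ is therefore at most $-\kappa+\varepsilon_1/2$ plus a fixed finite combination of exponentials. Their phases are $\omega$ times the functions above, with $m\ne0$.

If $m'=-m$, then (17) is at least $\rho$. If $m'\ne-m$, then (17) has no zero on the compact set $\|u'\|\le\|u\|=1$. Indeed, a zero would give $|m|=|m'|\|u'\|$ and $m=-m'\|u'\|^{1+\varepsilon}$, which force $\|u'\|=1$ and $m'=-m$. By scaling, (17) is at least $\rho^{1+\varepsilon}/C$ in both cases. Since $\omega\rho^{1+\varepsilon}\ge L^\varepsilon$, Lemma 5 shows that all the oscillatory integrals tend to zero uniformly as $L\to\infty$. ∎

### C. Main result

**Theorem 2 (Obstruction for every cost).** *Let $c_i=c>0$ for all $i$, and put $\alpha=\min\{n,\kappa/c\}$. There are affine drifts and a constant $\tau_0$ with the following property. For each $0<\theta<\alpha$ and all sufficiently large $L$, there are rates such that, for every $0\le\nu\le L^{-2}$, the system belongs to $\mathcal C_L$, satisfies (11), and has*
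$$
\eta_\star\le L^{-\theta}.
$$

*Proof.* We work in the normalized units, where $\nu\le CL^{-2}$. Fix $\kappa'\in(\theta,\kappa)$, put $C_2=2\Lambda\max_iv_i/\min_iv_i$, and choose $\varepsilon_1\in(0,1]$ with $(1+C_2)\varepsilon_1<\kappa-\kappa'$. Use the drifts (9) and the rates (13). Proposition 2 gives (11).

It suffices to prove $\eta_\star\le C\rho^\theta$ for large $L$. The theorem then follows by applying this bound with a slightly larger $\theta$ and a small $\varepsilon$.

*Step 1: the stopped coupling.* Let a cost $d$ satisfy (1). Take the co-adapted coupling of Lemma 1 with both initial modes equal to $1$, with $X_0$ uniform in the unit ball, and with $\tilde X_0=0$. Denote its filtration by $(\mathcal F_t)$.

Let $x_t,y_t$ solve the noiseless equations with the same initial points and mode paths. They stay in the unit ball, and $\Delta_t=x_t-y_t$ satisfies
$$
\dot\Delta_t=A\Delta_t+\chi_tb,\qquad\chi_t=2^{-\sigma_t}-2^{-\tilde\sigma_t}.
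$$
Put $t_0=0$, and let $t_1<t_2<\cdots$ be the jump times of $\chi$. These jumps have intensity at most $2\Lambda$. The numbers $2^{-i}-2^{-j}$, $i\ne j$, are nonzero and distinct. Hence, while the modes differ, every mode jump is a jump of $\chi$.

Put $U_t=X_t-x_t$, $\tilde U_t=\tilde X_t-y_t$, and $r_0=L^{-1+\varepsilon}$. Let $T_\dagger$ be the first time at which one of the following occurs:

- an *approach*: $\chi_t=0$ and $\|\Delta_t\|\le\rho$;
- a *noise exit*: $\max\{\|U_t\|,\|\tilde U_t\|\}\ge r_0$.

Up to $T_\dagger$, neither copy meets the boundary, so $dU_t=AU_t\,dt+\sqrt{2\nu}\,dW_t$, and likewise for $\tilde U$. During this time, replacing $(X_t,\tilde X_t)$ by $(x_t,y_t)$ changes each rate by $O(\omega r_0)=O(L^{-\varepsilon})$.

*Step 2: tails of the gaps.* We claim that, on $\{t_m\le T_\dagger\}$,
$$
\mathbb P(t_{m+1}\wedge T_\dagger>t_m+t\mid\mathcal F_{t_m})\le Ce^{-\kappa't}. \tag{18}
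$$
By induction, this also shows that $t_m$ is finite on $\{t_m\le T_\dagger\}$.

Suppose first that the modes differ at $t_m$, with $\sigma_{t_m}=i$. The indicator that $\sigma$ has not jumped since $t_m$, multiplied by $\exp\int_{t_m}^{t_m+t}\sum_k\lambda_{ik}(X_s)\,ds$, has conditional mean one. On the event in (18), the exponent is at least $\kappa't-C$ by (15). This proves (18) in this case.

Suppose next that the modes agree. Under any co-adapted coupling, the transition $(i,i)\to(k,k)$ has intensity at most $\min\{\lambda_{ik}(X_s),\lambda_{ik}(\tilde X_s)\}$. The total intensity of leaving $(i,i)$ is at least that of either component, and hence at least the right side of (14). Let $\mathcal N_t$ count the jumps of $\sigma$ in $(t_m,t_m+t]$. Since $e^{\varepsilon_1}-1\le2\varepsilon_1$, the process
$$
\mathbf 1_{\{t_m+t<t_{m+1}\}}\,v_{\sigma_{t_m+t}}\exp\Big(\varepsilon_1\mathcal N_t-C_2\varepsilon_1t-\int_{t_m}^{t_m+t}\frac{G_{\sigma_s}(X_s,\tilde X_s)}{v_{\sigma_s}}\,ds\Big)
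$$
is a supermartingale.

On the event in (18), cut the time interval into at most $1+t+\mathcal N_t$ pieces, each of length at most one and with constant mode. Estimate (16) applies to every piece. The exponent is therefore at least
$$
\big(\kappa-(1+C_2)\varepsilon_1-O(L^{-\varepsilon})\big)t-\varepsilon_1\ge\kappa't-1 ,
$$
which proves (18).

Because $\chi$ jumps with intensity at most $2\Lambda$, the compensation formula and (18) give, for Borel $\varphi\ge0$,
$$
\mathbb E\big[\varphi(t_{m+1}-t_m);\,t_{m+1}\le T_\dagger\mid\mathcal F_{t_m}\big]\le C\int_0^\infty\varphi(s)e^{-\kappa's}ds. \tag{19}
$$
By iteration, $j$ consecutive gaps completed by time $T_\dagger$ have a conditional joint subprobability density at most $C^je^{-\kappa'S}$, where $S$ is their sum.

*Step 3: a negative moment.* As in the study of two-point motions of stochastic flows [20], we control approaches through a negative moment of the separation. Fix an integer $N\ge\max\{N_0+1,2n/\varepsilon\}$. Write $\pi_m=\mathbb P(t_m\le T_\dagger)$ and $l=\max\{m-N,0\}$. We claim that
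$$
\mathbb E\big[\|\Delta_{t_m}\|^{-\theta};\,t_m\le T_\dagger\big]\le C\pi_l. \tag{20}
$$
For $m=0$, this follows from $\theta<n$. Between jumps, $\Delta+\chi A^{-1}b$ solves $\dot u=Au$. For $m\ge1$ and $S=t_m-t_l$, we therefore have
$$
\begin{aligned}
\Delta_{t_m}={}&e^{SA}(\Delta_{t_l}+\chi_{t_l}A^{-1}b)-\chi_{t_{m-1}}A^{-1}b\\
&+\sum_{j=l+1}^{m-1}(\chi_{t_j}-\chi_{t_{j-1}})\,e^{(t_m-t_j)A}A^{-1}b .
\end{aligned}
$$
Condition on $\mathcal F_{t_l}$. Bound $\|\Delta_{t_m}\|^{-\theta}$ by the sum of the corresponding expressions over the finitely many possible sequences of values of $\chi$. Each summand is then a function of the gaps alone, so (19) applies.

If $m\ge N$, integrate first over the $N-1$ variables $t_m-t_j\in[0,S]$. By (10), on $\{t_l\le T_\dagger\}$ the conditional expectation is at most
$$
C\int_0^\infty(1+S)^Ne^{(\theta-\kappa')S}\,dS<\infty .
$$
If $m<N$, then $l=0$. After applying (19), integrate instead over the uniform variable $\Delta_0$, using $\sup_u\mathbb E\|e^{SA}\Delta_0+u\|^{-\theta}\le Ce^{\theta S}$. This gives the same bound and proves (20).

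*Step 4: loss during one gap.* We estimate $\pi_m-\pi_{m+1}=\mathbb P(t_m\le T_\dagger<t_{m+1})$.

If $T_\dagger$ is an approach, then $\chi=0$ throughout this gap, so $T_\dagger-t_m\ge\log(\|\Delta_{t_m}\|/\rho)$. By (18) and $\theta<\kappa'$, this has conditional probability at most $C(\rho/\|\Delta_{t_m}\|)^\theta$. By (20), approaches contribute at most $C\rho^\theta\pi_l$.

For noise exits, condition on $\mathcal F_{t_l}$ and work on $\{t_l\le T_\dagger\}$. Put $s_0=L^{-\varepsilon/2}$. By (18), the event $t_{m+1}\wedge T_\dagger>t_l+L$ has probability at most $Ce^{-L/C}$. If $m\ge N$, the event $t_m-t_l\le s_0$ has probability at most $(2\Lambda s_0)^N\le CL^{-n}$.

Outside these events, the contribution of $U_{t_l}$ to $U_{T_\dagger}$ has norm at most $e^{-s_0}r_0$. When $m<N$, it is zero. An exit of $U$ therefore requires
$$
\sup_{t_l\le t\le t_l+L}\Big\|\sqrt{2\nu}\int_{t_l}^te^{(t-s)A}dW_s\Big\|\ge\frac{s_0r_0}2=\frac{L^{-1+\varepsilon/2}}2 .
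$$
Since $\nu\le CL^{-2}$, Gaussian tail bounds on unit intervals give this event probability at most $CL\exp(-L^\varepsilon/C)$. The same applies to $\tilde U$. As $L^{-n}\le\rho^\theta$, we conclude that
$$
\pi_m-\pi_{m+1}\le q\,\pi_l,\qquad q=C\rho^\theta,\quad m\ge0. \tag{21}
$$

*Step 5: survival and the rate.* We use the induction familiar from the Lovász local lemma. Take $L$ so large that $q\le1/10$ and $(1-2q)^N\ge1/2$. If $\pi_{j+1}\ge(1-2q)\pi_j$ for all $j<m$, then $\pi_l\le2\pi_m$, and (21) gives the same inequality for $j=m$. Thus $\pi_m\ge(1-2q)^m$.

The intensity bound gives $\mathbb P(t_m\le t)\le e^{4\Lambda t-m}$. With $m=\lceil8\Lambda t\rceil$, we obtain
$$
\mathbb P(T_\dagger>t)\ge(1-2q)^{8\Lambda t+1}-e^{-4\Lambda t}.
$$
On $\{T_\dagger>t\}$, we have $d_0(Z_t,\tilde Z_t)\ge\rho-2r_0\ge\rho/2$. The cost $d$ has a positive minimum on the compact set $\{d_0\ge\rho/2\}$. Comparing with Lemma 1 as $t\to\infty$ through the integers gives $\eta\le-8\Lambda\log(1-2q)\le C\rho^\theta$. This constant does not depend on $d$. ∎

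**Corollary 1 (Worst-case exponent).** *Let $c_i=c>0$ for all $i$, and put $\alpha=\min\{n,\kappa/c\}$. As $L\to\infty$,*
$$
\inf_{\mathcal C_L}\tau\,\eta_\star=L^{-\alpha+o(1)}, \tag{22}
$$
$$
L^{-\alpha-h/c-o(1)}\le\inf_{\mathcal C_L}\eta_\star\le L^{-\alpha+o(1)}. \tag{23}
$$
*Both statements remain true if the infima are restricted to $\nu>0$. For the drifts of Theorem 2 and $\nu\le L^{-2}$, the infimum of $\eta_\star$ over the rates alone is $L^{-\alpha+o(1)}$.*

*Proof.* Assumption 2 holds with equal weights, and $\tau$ is finite by Proposition 1. The eigenvector of Lemma 2 satisfies (7) for every $\theta>\kappa/c$. Theorem 1 therefore gives the lower bound in (22). Propositions 1 and 2 turn it into the other two lower bounds. Theorem 2 gives all the upper bounds. ∎

## VI. Analytical Examples

### A. Two contracting modes

Let $\Omega=[-2,2]$, $f_1(x)=-x+1/2$, and $f_2(x)=-x+1/4$, with both rates in $[a,a+\delta]$. Equal weights solve the eigenvalue equation, and $\kappa=\delta/2$. Bounding the difference of the two clock rates pointwise would give $\delta$ instead. For $\nu\le L^{-2}$, Corollary 1 gives
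$$
\inf_{\text{rates}}\eta_\star=L^{-\min\{1,\delta/2\}+o(1)}.
$$

Compare the certificate of [1] with $L_{12}=L_{21}=L$. Let $v$ be its smaller weight and $\beta_{12}$ its graph penalty. Its unequal-mode inequality at $x=y$ requires $v/4<2(a+\delta)\beta_{12}$, while its equal-mode inequality requires $L\beta_{12}<v$. It is therefore infeasible once $L\ge8(a+\delta)$.

Here $h=\delta^2/(2a)$. For rates in $[50,51]$, (23) places the worst case over all $1$-contracting drifts and all diffusivities between $L^{-0.51-o(1)}$ and $L^{-0.5+o(1)}$.

### B. Prefactors close to one

Total variation never increases under $P_t$. Thus (11) implies, for every $0<s\le1$,
$$
\|\mu P_t-\tilde\mu P_t\|_{\rm TV}\le e^{s}e^{-st/\tau_0}\|\mu-\tilde\mu\|_{\rm TV}.
$$
For the systems of Theorem 2, every fixed prefactor larger than one therefore permits a rate independent of $L$. With prefactor exactly one, no cost gives a rate above $L^{-\theta}$.

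### C. An expansive mode

The fastest-switching one-dimensional example in [1] has $(c_1,c_2)=(-0.5,2)$, $\lambda_{12}\in[2,2.08]$, and $\lambda_{21}=0.05$. Assumption 2 holds with $\boldsymbol w=(1,0.4)$. For $\boldsymbol v=(1,1.025)$ and $\theta=10^{-3}$, the left sides of (7) are
$$
-0.0005+0.05-\frac{0.08}{2.025}>0,\qquad0.00205-0.00125>0.
$$
Every system with these envelopes and finite mixing time therefore satisfies (1) in some metric with $\eta\ge L^{-0.001}/(C\tau\log L)$, however large $L$ is.

## VII. Conclusion

For uniformly contracting modes on a compact convex domain, with rates in fixed positive intervals, a unit prefactor loses a factor $L^{\min\{n,\kappa/c\}+o(1)}$ against the mixing rate in the worst case. Alternating independent and common noise attains this exponent in a metric. No bounded lower semicontinuous cost improves it.

Sharpness is proved only for a common contraction bound $c$. We do not know whether (7) gives the best exponent when the $c_i$ differ. Without normalization by the mixing time, the bounds (23) leave a gap of $h/c$ in the exponent. The obstruction uses diffusivity at most $L^{-2}$ and makes no claim for fixed $\nu>0$. Finally, the exponent follows from finitely many inequalities, but the metric of Theorem 1 is not given in closed form.
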